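# Spectral Recovery of a Latent Feature in an Arbitrary Background

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral guarantees for binary latent feature models constrain every feature in order to recover any one of them. We give a guarantee that constrains only the feature being recovered. The rest of the signal may be any bounded random vector in a hyperplane transversal to that feature. In particular, it may contain infinitely many other features that are real-valued, arbitrarily rare, linearly dependent, or statistically dependent on each other and on the target. If the target is not determined by this background, a polynomial-time algorithm estimates its probability and its mean effect at rate $n^{-1/2}$. As a special case, the reconstruction theorem of Tung, Wu, Zaheer and Smola (2017) holds with polynomial rather than exponential sample size. For an independent feature we also allow an unknown noise covariance and an overcomplete dictionary. Allowing both dependence and an unknown noise covariance makes the problem NP-hard.

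## 1. Introduction

Latent feature models describe an observation as a sum of hidden causes, each present or absent. The Indian Buffet Process (IBP) of Griffiths and Ghahramani (2011) leaves the number of causes unbounded. Tung et al. (2017) gave a spectral algorithm for the associated linear Gaussian model. Their reconstruction theorem assumes $K$ independent features with linearly independent vectors, and its sample bound is exponential in $K$.

Polynomial dependence on $K$ is available from noisy independent component analysis (Arora et al., 2012; Belkin et al., 2013), even for overcomplete dictionaries (Goyal et al., 2014). These results impose independence conditions on all sources. Their bounds deteriorate with the least non-Gaussian source and with the smallest singular value of the whole dictionary, or of a tensor power of it. The sum-of-squares methods of Ma et al. (2016) replace independence by sparsity conditions on all coefficients.

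Dependent features have been studied when all of them are binary and the dictionary has full rank. Slawski et al. (2013) solve the noiseless problem in time exponential in $K$. Jaffe et al. (2018), the work closest to ours, attain the parametric rate under isotropic noise, again in exponential time. Kueng and Tropp (2019) obtain polynomial time without noise, under a nondegeneracy condition on all pairwise products of features. Work on finding a single binary direction, such as Mao and Wein (2021), takes the background to be Gaussian.

Conditions on the whole model fit poorly with nonparametric modeling. An IBP has features at every scale of frequency, so no gap separates those that can be learned from those that can be ignored. Data may also contain causes that are neither binary nor independent.

We show that a feature can be recovered in polynomial time **without a model for the other features** (Theorem 6). The bound does not involve their number, their probabilities, their joint law or the condition number of their dictionary. To our knowledge, no earlier polynomial-time guarantee has this property. Corollary 7 derives a strengthening of the theorem of Tung et al. Theorem 8 treats independent features under unknown noise covariance, and Theorem 9 shows that the two generalizations cannot be combined unless NP = RP.

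The main tool is an algorithm that extracts a rank-one direct summand from a noisy space of symmetric matrices. Robust block decomposition methods, such as that of Chandra et al. (2024), rely on a spectral gap for the entire decomposition. Our algorithm needs only an upper bound on the norm of the complementary block.

**Outline:** The method has three steps.

- Estimate the noise level and find the quadratic polynomials that nearly vanish on the signal.
- Rescale their Hessians so that the target feature becomes almost orthogonal to the background.
- Obtain the feature from a symmetric eigenproblem and refine it.

Section 2 defines the model and Section 3 describes its moment structure. Section 4 gives the algorithms, Section 5 their guarantees, and Section 6 the hardness result. The longer proofs are in the Appendix.

## 2. Model Settings

### 2.1 The Linear Gaussian Latent Feature Model

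The classical model is
$$x=\Phi z+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_d).\tag{1}$$
The coordinates $z_k\sim\mathrm{Bernoulli}(\pi_k)$ and the noise are independent, and $\Phi=[\phi_1,\dots,\phi_K]$ has rank $K$. Let $\varsigma_1\ge\dots\ge\varsigma_K>0$ be the nonzero eigenvalues of $\mathrm{Cov}(\Phi z)$, and put $\tilde\pi=\prod_k\min(\pi_k,1-\pi_k)$.

Tung et al. (2017, Section 5.2) guarantee error $(\|\phi_k\|+\sqrt{\varsigma_1})\varepsilon$ in each column with probability $1-\delta$. Their sample size is polynomial in a list of parameters that includes
$$d,\quad 1/\varepsilon,\quad \log(1/\delta),\quad \|\Phi\|_F^2/\varsigma_K,\quad \sigma^2/\varsigma_K,\quad 1/\tilde\pi .$$
The last of these is at least $2^K$.

### 2.2 A Feature in an Arbitrary Background

We observe $n$ independent copies of
$$x=s+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_d)\ \text{independent of } s.\tag{2}$$
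Both $\sigma$ and the law of $s$ are unknown. The algorithm is given a failure probability $\delta$ and a number $D\ge2$ that bounds $d$, $\sigma$, $\ln(1/\delta)$ and, almost surely, $\|s\|$.

**Definition 1.** A $\{0,1\}$-valued random variable $z$ is a *regular feature* if there are $\phi,w\in\mathbb R^d$ of norm at most $D$, and $w_0\in\mathbb R$, such that:

1. *(Transversality)* $\langle w,\phi\rangle=1$, and $z=\langle w,s\rangle+w_0$ almost surely.
2. *(Overlap)* The background $y=s-z\phi$ satisfies $\mathrm{Var}(z\mid y)\ge1/D$ almost surely.

Its probability and mean effect are
$$\pi=\mathbf E z,\qquad \bar\phi=\mathbf E[s\mid z=1]-\mathbf E[s\mid z=0]=\frac{\mathrm{Cov}(z,s)}{\pi(1-\pi)}.$$

Transversality says that $y$ lies in the hyperplane $\langle w,y\rangle=-w_0$. Overlap allows $\Pr(z=1\mid y)$ to be any function of $y$ bounded away from $0$ and $1$. If $z$ and $y$ are uncorrelated, then $\bar\phi=\phi$.

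For example, let $s=\sum_kz_k\phi_k$ with finitely or infinitely many independent bits. Feature $k$ is regular if $\pi_k(1-\pi_k)\ge1/D$, $\|\phi_k\|\le D$, and $\phi_k$ is at distance at least $1/D$ from the span of the other vectors.

**Conventions.** We write $a\lesssim b$ or $a=O(b)$ if $\|a\|\le D^Cb$ for an absolute constant $C$. Thus these symbols hide polynomial factors. Matrix norms are operator norms unless marked otherwise, and tensor norms are Euclidean. The space $\mathcal P_m$ consists of polynomials on $\mathbb R^d$ of degree at most $m$, with the Euclidean norm of their coefficients. Running times count arithmetic operations, with eigenproblems and convex programs solved to negligible error.

## 3. Spectral Characterization

### 3.1 Denoised Moments

Let $H_t=\exp(t\Delta/2)$, where $\Delta$ is the Laplacian. On polynomials the series is finite, so $H_t$ is defined for all real $t$, and $H_tH_{t'}=H_{t+t'}$. For $t\ge0$ it is convolution with $\mathcal N(0,tI)$. Hence
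$$\mathbf E[H_{-t}f(x)]=\mathbf E[H_{\sigma^2-t}f(s)].\tag{3}$$
At $t=\sigma^2$ this gives the moments of the signal.

A single feature reveals $\sigma^2$. Regard $z$ as an affine function on $\mathbb R^d$ and put $g=z^2-z$. At a point where $z\in\{0,1\}$, changing $z$ by $e$ changes $g$ from $0$ to $\pm e+e^2$. Therefore
$$\mathbf E[H_t(g^2)(s)]=t\|w\|^2+3t^2\|w\|^4.\tag{4}$$
This holds for $t\ge0$, and then for all $t$ because both sides are polynomials in $t$. Subtracting slightly too much noise thus gives a square a negative expectation.

### 3.2 Quadratic Relations

For $q\in\mathcal P_2$ write $Q_q=\frac12\nabla^2q$. The polynomial $g$ vanishes on the signal and has $Q_g=ww^\top$. The background may satisfy many other quadratic relations, but overlap restricts how they act on $\phi$.

**Lemma 2.** Let $z$ be regular and $\Gamma=\mathrm{Cov}(s)$. Then $\Gamma\succeq\phi\phi^\top/D$. Moreover, for every $q\in\mathcal P_2$, the vector $r=Q_q\phi-(\phi^\top Q_q\phi)w$ satisfies
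$$r^\top\Gamma r\le\tfrac D4\,\mathbf E[q(s)^2].$$

**Proof.** For any vector $a$,
$$\mathrm{Var}\langle a,s\rangle\ge\mathbf E\,\mathrm{Var}(\langle a,s\rangle\mid y)\ge\langle a,\phi\rangle^2/D,$$
which is the first claim. Since $z^2=z$, we have $q(s)=q(y)+z\ell(y)$ with $\ell(y)=2\langle Q_q\phi,y\rangle+\text{const}$. Conditioning on $y$ gives
$$\mathbf E[q(s)^2]\ge\mathbf E[\ell(y)^2]/D\ge4\,\mathrm{Var}\langle Q_q\phi,y\rangle/D.$$
Finally, $\langle r,\phi\rangle=0$ and $\langle w,y\rangle$ is constant. So $\langle r,s\rangle$ and $\langle Q_q\phi,y\rangle$ differ by a constant. ∎

### 3.3 Isolated Directions

Lemma 2 suggests the following abstraction. Let $B\ge2$. Let $\mathcal Q$ be a linear map from $\mathbb R^N$ to symmetric $m\times m$ matrices, with $m,N\le B$ and $\|\mathcal Q(a)\|\le B\|a\|$.

**Definition 3.** A unit vector $v$ is *$(B,\nu)$-isolated* for $\mathcal Q$ if there are $u\in\mathbb R^m$ and $a_*\in\mathbb R^N$, of norm at most $B$, such that $\langle u,v\rangle=1$ and
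$$\|\mathcal Q(a_*)-vv^\top\|\le\nu,\qquad \mathrm{dist}(\mathcal Q(a)u,\mathbb Rv)\le\nu\|a\|\quad\text{for all }a.\tag{5}$$

When $\nu=0$, the range of $\mathcal Q$ is the direct sum of $\mathbb Rvv^\top$ and a space of matrices that annihilate $u$. That second space may be arbitrarily degenerate.

## 4. Spectral Algorithms

**Rescaling.** If $u=v$ and $\nu=0$, then $v$ is an eigenvector of every $\mathcal Q(a)$. A random $a$ then reveals it, as in simultaneous diagonalization (Leurgans et al., 1993). To align $u$ with $v$ without knowing either, we approximately solve
$$P^{-1}=\Psi(P)+\tau I,\qquad \Psi(P)=\sum_{i=1}^N\mathcal Q(e_i)P\mathcal Q(e_i).\tag{6}$$
The map $\Psi$ does not depend on the choice of orthonormal basis $(e_i)$. Equation (6) is a regularized form of operator scaling (Gurvits, 2004), and its solution by iteration is due to Helton et al. (2007). Our contribution is to show that the solution aligns every isolated direction.

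**Refinement.** For a unit vector $\xi$, put $U=I-\xi\xi^\top$ and solve the convex program
$$\min_a\|U\mathcal Q(a)U\|_F\quad\text{subject to}\quad\xi^\top\mathcal Q(a)\xi=1,\quad\|a\|\le2B.$$
Define $\mathrm{Refine}(\mathcal Q,B,\xi)=\mathcal Q(a)\xi/\|\mathcal Q(a)\xi\|$. A candidate is discarded if its program is infeasible.

**Algorithm 1: Extraction of isolated directions.** Inputs: $\mathcal Q,B,\nu,\delta$.

1. Set $\tau=\nu^{1/3}$. Starting from $P=I/\tau$, iterate $P\leftarrow(\Psi(P)+\tau I)^{-1}$ until $\|P^{-1}-\Psi(P)-\tau I\|\le\tau/4$.
2. Set $\mathcal Q'(a)=P^{1/2}\mathcal Q(a)P^{1/2}$.
3. Draw $\lceil\log_2(2/\delta)\rceil$ independent vectors $a\sim\mathcal N(0,I_N)$, and compute an orthonormal eigenbasis of each $\mathcal Q'(a)$.
4. For each eigenvector, apply $\mathrm{Refine}(\mathcal Q',B^{10},\cdot)$ twice. Multiply by $P^{-1/2}$, normalize, and apply $\mathrm{Refine}(\mathcal Q,B,\cdot)$ once. Return the resulting vectors.

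**Moment estimation.** Estimate the expectation of each monomial of degree at most four by a median of means (Alon et al., 1999), with $\lceil8\ln(2\dim\mathcal P_4/\delta)\rceil$ blocks. Extend these estimates linearly to a functional $\hat{\mathbf E}$ on $\mathcal P_4$, and put $\hat{\mathbf E}_tf=\hat{\mathbf E}[H_{-t}f]$.

In the next algorithm, $C_1,\dots,C_4$ are absolute constants, each sufficiently large in terms of the preceding ones. If one of Steps 1–3 is undefined, the output is empty.

**Algorithm 2: Feature recovery.** Inputs: the sample, $D$, $\delta$.

1. *Noise level.* Let $\hat\sigma^2$ be the least multiple $t$ of $n^{-1/2}$ in $[0,2D^2]$ for which some $q\in\mathcal P_2$ has $\hat{\mathbf E}_t[q^2]<-D^{C_1}n^{-1/2}\|q\|^2$. Put $\tilde{\mathbf E}=\hat{\mathbf E}_{\hat\sigma^2}$.
2. *Relations.* Put $\eta=D^{C_2}n^{-1/2}$ and
$$\hat\mu=\tilde{\mathbf E}[s],\qquad S=\tilde{\mathbf E}[ss^\top]-\hat\mu\hat\mu^\top+2\eta I,\qquad \|q\|_\eta^2=\tilde{\mathbf E}[q^2]/\eta+\|q\|^2.$$
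3. *Extraction.* Identify $(\mathcal P_2,\|\cdot\|_\eta)$ isometrically with $\mathbb R^N$. Run Algorithm 1 on $\mathcal Q(q)=S^{1/2}Q_qS^{1/2}$, with $B=D^{C_3}$ and $\nu=Bn^{-1/4}$.
4. *Reconstruction.* With $h(t)=3t^2-2t^3$, compute for each returned $\hat v$
$$f(s)=\langle S^{-1/2}\hat v,s-\hat\mu\rangle,\qquad\hat\gamma=\tilde{\mathbf E}[f^3],\qquad \hat z=\frac12+\frac{f-\hat\gamma/2}{\sqrt{\hat\gamma^2+4}},\qquad\hat\pi=\tilde{\mathbf E}[h(\hat z)].$$
5. *Filtering.* Keep the candidate if
$$\|\hat z\|\le D^{C_4},\qquad \tilde{\mathbf E}[(\hat z^2-\hat z)^2]\le D^{C_4}n^{-1/2},\qquad \min(\hat\pi,1-\hat\pi)\ge\frac1{2D}.$$
For each kept candidate return $(\hat z,\hat\pi,\hat\phi)$, where
$$\hat\phi=\frac{\tilde{\mathbf E}[h(\hat z)s]-\hat\pi\hat\mu}{\hat\pi(1-\hat\pi)}.$$

Step 1 adapts the moment-matrix variance estimator of Lindsay (1989). Separating binary sources through their quadratic relations goes back to van der Veen (1997). The cubic $h$ is the purification polynomial of McWeeny (1960).

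## 5. Concentration of Measure Bounds

### 5.1 Moments and Isolated Directions

**Lemma 4.** If $n\ge D^C$, then with probability at least $1-\delta/2$, for all $f\in\mathcal P_4$ and $t\in[0,2D^2]$,
$$\hat{\mathbf E}_tf=\mathbf E[H_{\sigma^2-t}f(s)]+O(n^{-1/2}\|f\|).$$

**Proof.** Each monomial has variance $V\lesssim1$. By the inequalities of Chebyshev and Hoeffding, the median of $k$ block means errs by at most $2\sqrt{V/\lfloor n/k\rfloor}$, except with probability $e^{-k/8}$. Take a union bound over the monomials. Then use $\|H_{-t}f\|\lesssim\|f\|$ and (3). ∎

**Theorem 5 (Extraction).** There is an absolute constant $C$ with the following property. If $v$ is $(B,\nu)$-isolated and $0<\nu\le B^{-C}$, then with probability at least $1-\delta/2$, Algorithm 1 returns a vector within $B^C\nu$ of $v$ or $-v$. Its running time is polynomial in $B$, $1/\nu$ and $\log(2/\delta)$.

The proof is in Appendix A.

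### 5.2 Reconstruction of a Feature

**Theorem 6 (Reconstruction Accuracy).** There is an absolute constant $C$ with the following property. Let $z$ be a regular feature in model (2), and let $n\ge D^C$. Algorithm 2 runs in time polynomial in $n$ and $D$, and returns at most $d\lceil\log_2(2/\delta)\rceil$ triples. With probability at least $1-\delta$:

1. After possibly replacing $(z,\pi,\bar\phi)$ by $(1-z,1-\pi,-\bar\phi)$, some triple satisfies
$$\mathbf E[(\hat z(s)-z)^2]+|\hat\pi-\pi|+\|\hat\phi-\bar\phi\|\le\frac{D^C}{\sqrt n}.$$
2. Every returned $\hat z$ is nearly binary on the signal: $\mathbf E[(\hat z(s)^2-\hat z(s))^2]\le D^C/\sqrt n$.

The expectations are over a fresh draw of $s$. In model (1), the list can be reduced to exactly the true features, with their correct signs.

**Corollary 7.** In model (1), choose units in which $\varsigma_K=1$. Let $\lambda=\min_k\pi_k(1-\pi_k)$ and
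$$D\ge2+d+\sqrt K\|\Phi\|_F+\sigma+1/\lambda+\ln(d/\delta).$$
Given $D$ and $n\ge D^C/\varepsilon^2$ samples, where $0<\varepsilon<1$, a polynomial-time algorithm does the following with probability at least $1-\delta$. It returns exactly $K$ vectors, and after a permutation $\|\hat\phi_k-\phi_k\|\le\varepsilon$ for all $k$.

Both results are proved in Appendix B. Since $\lambda\ge\tilde\pi/2$, Corollary 7 implies the bound quoted in Section 2.1, for a different algorithm, and removes its exponential factor.

**Unbounded backgrounds.** Suppose $\Pr(\|y\|>R)\le\delta/n$. Conditioning on $\|y\|\le R$ preserves Definition 1 and changes the law of the sample by at most $\delta$ in total variation. Theorem 6 therefore applies to the conditioned law once $D\ge R+\|\phi\|$. For an independent feature, this conditioning changes neither $\pi$ nor $\phi$.

**The untruncated IBP.** In the stick-breaking construction of Teh et al. (2007), $\mathbf E\pi_k=(\alpha/(\alpha+1))^k$. Assume $n\alpha>1$. With probability at least $1-\delta$, only the first $K=\lceil(\alpha+1)\ln(n\alpha/\delta)\rceil$ features occur in the sample. Since $\mathbf E\pi_K\le\delta/(n\alpha)$, a sample bound that grows with $1/\min_k\pi_k$ is uninformative for this model. Theorem 6 still applies to each of its regular features.

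### 5.3 Independent Features with Unknown Noise Covariance

For an independent source, Theorem 5 also allows the noise to be anisotropic and the target to lie in the span of the background.

**Theorem 8.** Fix an integer $r\ge1$. Let $x=\zeta\phi+\sum_{j=1}^Jy_j+\epsilon$, with all summands independent. Here $\zeta$ is scalar, $y_j$ has an arbitrary law on a subspace $V_j$, and $\epsilon$ is Gaussian with unknown covariance. Suppose that:

- some symmetric tensor $W$ of order $r$ has $\langle W,\phi^{\otimes r}\rangle=1$, and $\langle W,b^{\otimes r}\rangle=0$ for all $b\in\bigcup_jV_j$;
- the cumulants $c_i$ of $\zeta$ satisfy $\max(|c_{3r}|,|c_{3r+1}|)\ge1/D$;
- $d$, $\ln(1/\delta)$, $\|\phi\|$, $\|W\|$ and $(\mathbf E\|x\|^{6r+2})^{1/(6r+2)}$ are at most $D$.

If $n\ge D^{C(r)}$, an algorithm running in time $(nD)^{C(r)}$ returns a list that, with probability at least $1-\delta$, contains a vector within $D^{C(r)}/\sqrt n$ of $\pm\phi/\|\phi\|$.

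**Proof.** Hidden constants may depend on $r$. For $i\in\{3r,3r+1\}$, the cumulant tensor of $x$ is
$$K_i=c_i\phi^{\otimes i}+\sum_jK_i(y_j),\qquad K_i(y_j)\in V_j^{\otimes i}.$$
By polarization, $W$ is orthogonal to $V_j^{\otimes r}$. Contraction with $W$ therefore annihilates every $K_i(y_j)$.

For tensors $A,A'$ of orders $r,r+1$, view $K_{3r}(A,\cdot,\cdot)+K_{3r+1}(A',\cdot,\cdot)$ as a symmetric $d^r\times d^r$ matrix. This map satisfies (5) exactly, with $v=\phi^{\otimes r}/\|\phi\|^r$, $u=\|\phi\|^rW$, and
$$a_*=\Big(\frac{W}{c_{3r}\|\phi\|^{2r}},0\Big)\quad\text{or}\quad a_*=\Big(0,\frac{W\otimes\phi}{c_{3r+1}\|\phi\|^{2r+2}}\Big),$$
according to which cumulant is larger in absolute value. Since $\|\phi\|^r\ge1/D$, all norms are $\lesssim1$.

Cumulants are polynomials in moments, so medians of means estimate this map to within $O(n^{-1/2})$, as in Lemma 4. Apply Theorem 5 to the estimate. Reshape each returned tensor as a $d\times d^{r-1}$ matrix and take its leading left singular vector. The reshaping of $v$ has rank one and norm one, so this last step loses only a constant factor. ∎

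For one-dimensional $V_j$, the first hypothesis is a single-column version of the Khatri–Rao rank condition of Goyal et al. (2014).

Bernoulli sources satisfy the second hypothesis. Their cumulants obey $c_2=\pi(1-\pi)$ and $c_{i+1}=\pi(1-\pi)\,dc_i/d\pi$. By induction and Rolle's theorem, $c_i$ has $i$ simple roots in $[0,1]$, including both endpoints. Hence the polynomials $c_i/c_2$ and $c_{i+1}/c_2$ have no common root in $[0,1]$. It follows that $\max(|c_i|,|c_{i+1}|)\ge b_i\,\pi(1-\pi)$ for a constant $b_i>0$.

## 6. Computational Limits

Theorem 6 allows dependence under isotropic noise, while Theorem 8 allows an unknown covariance under independence. The next result shows that these cannot be merged, and that overlap cannot simply be dropped.

**Theorem 9.** Consider the task of returning, with probability at least $2/3$, a list of affine functions, one of which has mean squared error at most $\varepsilon$ for $z$ or for $1-z$. Unless NP = RP, this cannot be done in time polynomial in $D$ and $1/\varepsilon$ in either of the following settings:

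1. $\sigma=0$, and overlap is weakened to $\mathrm{Var}(z)\ge1/D$.
2. The feature is regular, but the noise is $\mathcal N(0,\Sigma)$ with $\Sigma$ unknown and $\|\Sigma\|\le D^2$.

**Proof.** Given triples $T\subset[d-1]$, it is NP-complete to decide whether some $a\in\{0,1\}^{d-1}$ is nonconstant on every triple (Schaefer, 1978). We may assume that $d$ is large. Let $s'$ be uniform on the $M\le d^3$ points
$$(0,0),\quad(0,1),\quad(e_i,0),\quad(\mathbf 1_T,-1)\qquad\text{in }\mathbb R^{d-1}\times\mathbb R.$$
If $a$ is a solution, put $w=(a,1)$ and $\phi=(0,1)$. Then $z=\langle w,s'\rangle$ is binary and takes each value with probability at least $1/M$.

An affine function with mean squared error at most $1/(25M)$ errs by at most $1/5$ at every support point. Rounding its values at the points $(e_i,0)$ gives $a$ or its complement, and both are solutions. Every candidate can be checked, which proves the first claim.

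For the second claim, supply samples of $x=s'+\mathcal N(0,d^2I)$, generated to the precision that the algorithm reads. Split the Gaussian into independent parts $\epsilon_\perp\in w^\perp$ and $\epsilon\in\mathbb Rw$. Regard $s=s'+\epsilon_\perp$ as the signal and $\epsilon$ as the noise. Then $z=\langle w,s\rangle$, and $y=(s'-z\phi)+\epsilon_\perp$ is a mixture of $M$ Gaussians in $w^\perp$ whose centers have norm at most $3$.

The event $G=\{\|y\|\le2d^2\}$ has probability at least $1-e^{-d^2/2}$. On $G$, any two component densities differ by a factor of at most $e^{13}$, so $\mathrm{Var}(z\mid y)\ge e^{-13}/(2M)$. Conditioned on $G$, the model is therefore a valid instance with $D=\mathrm{poly}(d)$. For polynomially many samples, this conditioning changes the input law by $o(1)$ in total variation.

It remains to transfer the error bound to $s'$. For affine $f$, the variable $f(s)$ is a uniform mixture of $M$ Gaussians, so $\mathbf Ef(s)^4\le3M(\mathbf Ef(s)^2)^2$. By Cauchy–Schwarz, the complement of $G$ contributes at most half of $\mathbf Ef(s)^2$. Thus
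$$\mathbf Ef(s')^2\le\mathbf Ef(s)^2\le2\,\mathbf E[f(s)^2\mid G].$$
Take $\varepsilon=1/(50M)$, apply this to the error of the successful candidate, and round as before. ∎

## 7. Conclusion

A binary feature that is transversal to its background, and not determined by it, can be recovered in polynomial time at the parametric rate. No model for the background is required. We have not optimized the exponents in $D$, which are large, and we make no claim about practical performance. Our results concern the latent feature model and do not address the hierarchical Dirichlet process.

## References

- N. Alon, Y. Matias and M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.
- S. Arora, R. Ge, A. Moitra and S. Sachdeva. Provable ICA with unknown Gaussian noise, with implications for Gaussian mixtures and autoencoders. *NIPS*, 2012.
- M. Belkin, L. Rademacher and J. Voss. Blind signal separation in the presence of Gaussian noise. *COLT*, 2013.
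- P. Chandra, A. Garg, N. Kayal, K. Mittal and T. Sinha. Learning arithmetic formulas in the presence of noise. *ITCS*, 2024.
- C. Davis and W. Kahan. The rotation of eigenvectors by a perturbation III. *SIAM J. Numer. Anal.*, 1970.
- N. Goyal, S. Vempala and Y. Xiao. Fourier PCA and robust tensor decomposition. *STOC*, 2014.
- T. Griffiths and Z. Ghahramani. The Indian buffet process: an introduction and review. *JMLR*, 2011.
- L. Gurvits. Classical complexity and quantum entanglement. *JCSS*, 2004.
- J. W. Helton, R. Rashidi Far and R. Speicher. Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. *IMRN*, 2007.
- A. Jaffe, R. Weiss, S. Carmi, Y. Kluger and B. Nadler. Learning binary latent variable models: a tensor eigenpair approach. *ICML*, 2018.
- R. Kueng and J. Tropp. Binary component decomposition, Parts I and II. arXiv:1907.13603 and arXiv:1907.13602, 2019.
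- S. Leurgans, R. Ross and R. Abel. A decomposition for three-way arrays. *SIAM J. Matrix Anal. Appl.*, 1993.
- B. Lindsay. Moment matrices: applications in mixtures. *Ann. Statist.*, 1989.
- T. Ma, J. Shi and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.
- C. Mao and A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.
- R. McWeeny. Some recent advances in density matrix theory. *Rev. Mod. Phys.*, 1960.
- T. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.
- M. Slawski, M. Hein and P. Lutsik. Matrix factorization with binary components. *NIPS*, 2013.
- Y. W. Teh, D. Görür and Z. Ghahramani. Stick-breaking construction for the Indian buffet process. *AISTATS*, 2007.
- H.-Y. F. Tung, C.-Y. Wu, M. Zaheer and A. Smola. Spectral methods for nonparametric models. arXiv:1704.00003, 2017.
- A.-J. van der Veen. Analytical method for blind binary signal separation. *IEEE Trans. Signal Process.*, 1997.

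## Appendix A. Proof of Theorem 5

In this appendix, $\lesssim$ and $O(\cdot)$ hide fixed powers of $B$. We use $\nu\le B^{-C}$ finitely many times to make a positive power of $\nu$ smaller than a given inverse power of $B$.

### A.1 Normal form

Put $J=I-uv^\top$, so that $Ju=0$ and $J^\top v=0$. By (5), $\|a_*\|\ge1/(2B)$. Choose an orthonormal basis of $\mathbb R^N$ with $e_1=a_*/\|a_*\|$, and define
$$c(a)=u^\top\mathcal Q(a)u,\qquad\mathcal Q_0(a)=J^\top\mathcal Q(a-\langle a,e_1\rangle e_1)J.$$
Expand $\mathcal Q(a)=(uv^\top+J)^\top\mathcal Q(a)(uv^\top+J)$. By (5), $J^\top\mathcal Q(a)u=O(\nu\|a\|)$ and $J^\top\mathcal Q(e_1)J=O(\nu)$. Hence
$$\mathcal Q(a)=c(a)vv^\top+\mathcal Q_0(a)+O(\nu\|a\|),\qquad\mathcal Q_0(a)u=0,\qquad\mathcal Q_0(e_1)=0.\tag{7}$$
Let $\beta_1=c(e_1)^2$ and $\beta=\sum_ic(e_i)^2$. Since $c(a_*)\ge1/2$ and $|c(a)|\le B^3\|a\|$,
$$1/(4B^2)\le\beta_1\le\beta\le B^6.\tag{8}$$

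### A.2 Rescaling

**The iteration terminates.** Every iterate satisfies $0\prec P\preceq I/\tau$. Thus $\Psi(P)\preceq LI$ with $L=B^3/\tau$, and every iterate also satisfies $P^{-1}\preceq(L+\tau)I$. Put $\theta=L/(L+\tau)$. If two iterates satisfy $P\preceq(1+\mu)P'$, then
$$\Psi(P)+\tau I\preceq\Psi(P')+\tau I+\mu\Psi(P')\preceq(1+\theta\mu)(\Psi(P')+\tau I).$$
By induction, the iterates $P_t$ and $P_{t+1}$ bound each other within a factor $1+\theta^tL/\tau$. The stopping residual is $\|P_t^{-1}-P_{t+1}^{-1}\|$, which is therefore at most $\theta^t(L/\tau)(L+\tau)$. It falls below $\tau/4$ after polynomially many steps in $B/\tau$.

From now on, $P$ denotes the final iterate.

**Lemma 10 (Alignment).** Let $\omega=v^\top Pv$ and $\omega'=u^\top P^{-1}u$. Then
$$1/(3B^7)\le\omega\le2B,\qquad0\le\omega\omega'-1\lesssim\tau.$$

**Proof.** Define $\Psi^\circ$ as in (6), using the exact matrices $\mathcal Q^\circ(a)=c(a)vv^\top+\mathcal Q_0(a)$. By (7), $\|\Psi(P)-\Psi^\circ(P)\|\lesssim\nu/\tau=\tau^2$. The stopping rule then gives
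$$\Psi^\circ(P)\preceq P^{-1}\preceq\Psi^\circ(P)+2\tau I.\tag{9}$$
Since $\mathcal Q^\circ(e_i)u=c(e_i)v$, evaluating the upper bound at $u$ yields
$$\omega'\le\beta\omega+2\tau B^2.\tag{10}$$

Cauchy–Schwarz gives $\omega\omega'\ge1$ and $P\succeq uu^\top/\omega'$. The term $i=1$ of $\Psi^\circ(P)$ equals $\beta_1\omega vv^\top$. Using $P\succeq uu^\top/\omega'$ in the remaining terms, we obtain from (9)
$$P^{-1}\succeq\Big(\beta_1\omega+\frac{\beta-\beta_1}{\omega'}\Big)vv^\top.$$
Evaluate this at $Pv$ and divide by $\omega$:
$$\beta_1\omega^2+(\beta-\beta_1)\,\omega/\omega'\le1.\tag{11}$$

By (8) and (11), $\omega\le2B$. Then (10) gives $\omega'\le3B^7$, so $\omega\ge1/(3B^7)$. Finally, multiply (11) by $\omega'$ and use (10):
$$\beta_1\omega(\omega\omega'-1)\le\omega'-\beta\omega\le2\tau B^2.\qquad∎$$

Define $v'=P^{1/2}v/\sqrt\omega$ and $u'=\sqrt\omega\,P^{-1/2}u$. Then $\|v'\|=\langle u',v'\rangle=1$, so
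$$\|u'-v'\|^2=\omega\omega'-1\lesssim\tau.\tag{12}$$
The stopping rule implies $\Psi(P)\preceq P^{-1}$, that is, $\sum_i\mathcal Q'(e_i)^2\preceq I$. This holds in every orthonormal basis, so $\|\mathcal Q'(a)\|\le\|a\|$. Conjugating (5) by $P^{1/2}$ now shows that $v'$ is $(B^{10},O(\nu^{2/3}))$-isolated for $\mathcal Q'$, with witnesses $u'$ and $a_*/\omega$.

### A.3 The random eigenproblem

We use the following form of the theorem of Davis and Kahan (1970). Suppose a simple eigenvalue of a symmetric matrix is at distance at least $G$ from the others, and $E$ is a symmetric perturbation with $\|E\|\le G/4$. Then the eigenvalue remains simple, and its unit eigenvector moves by at most $4\|E\|/G$ up to sign.

Let $a\sim\mathcal N(0,I_N)$ and $\xi_0=u'/\|u'\|$. With probability at least $3/4$ we have $\|a\|^2\le4N$. In that case, (7) and (12) give
$$\mathcal Q'(a)=M+O(\sqrt\tau),\qquad M=\omega c(a)\,\xi_0\xi_0^\top+P^{1/2}\mathcal Q_0(a)P^{1/2}.$$
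The second summand of $M$ annihilates $\xi_0$ and does not depend on $\langle a,e_1\rangle$.

Condition on the other coordinates of $a$. The $m-1$ eigenvalues of $M$ on $\xi_0^\perp$ are then fixed. The eigenvalue of $\xi_0$ is Gaussian with standard deviation $\omega\sqrt{\beta_1}\gtrsim1$. The probability that it lies within $\omega\sqrt{\beta_1}/(4m)$ of another eigenvalue is at most $1/(2\sqrt{2\pi})<1/4$.

Each draw therefore yields, with probability at least $1/2$, an eigenvector within $O(\sqrt\tau)=O(\nu^{1/6})$ of $\pm v'$. Some draw does so with probability at least $1-\delta/2$.

### A.4 Refinement

**Lemma 11.** Let $v$ be $(B,\nu)$-isolated, and let $\xi$ be a unit vector with $\|\xi-v\|\le e$. If $e,\nu\le B^{-C}$, then $\mathrm{Refine}(\mathcal Q,B,\xi)=v+O(e^2+\nu)$.

**Proof.** We have $\xi^\top\mathcal Q(a_*)\xi\ge1/2$ and $\|Uv\|\le e$. So a multiple of $a_*$ is feasible and has objective value $O(e^2+\nu)$. By (7), the minimizer $a$ satisfies $\|U\mathcal Q_0(a)U\|\lesssim e^2+\nu$.

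Since $\langle u,\xi\rangle\ge1/2$, every vector $b$ can be written as $b'+tu$ with $b'\perp\xi$ and $\|b'\|\lesssim\|b\|$. Because $\mathcal Q_0(a)u=0$, we have $b^\top\mathcal Q_0(a)b=b'^\top\mathcal Q_0(a)b'$. It follows that $\|\mathcal Q_0(a)\|\lesssim e^2+\nu$.

Thus $\mathcal Q(a)=c(a)vv^\top+O(e^2+\nu)$. The equality constraint forces $c(a)=1+O(e^2+\nu)$, and the claim follows. ∎

The refinement map commutes with a change of sign. In Step 4 of Algorithm 1, the first two refinements reduce the error in $\pm v'$ from $O(\nu^{1/6})$ to $O(\nu^{1/3})$, and then to $O(\nu^{2/3})$. Since $\|P^{-1/2}\|\lesssim\nu^{-1/6}$ and $P^{-1/2}v'=v/\sqrt\omega$, mapping back and normalizing gives $\pm v+O(\nu^{1/2})$. The last refinement gives $\pm v+O(\nu)$. This proves Theorem 5. ∎

## Appendix B. Proofs of Theorem 6 and Corollary 7

Hidden factors are again powers of $D$. We work on the event of Lemma 4 and assume $n\ge D^C$ with $C$ sufficiently large. Definition 1 implies $\|w\|\ge1/D$, $|w_0|\lesssim1$ and $\pi(1-\pi)\ge1/D$.

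### B.1 Estimation of the noise level

For $t\le\sigma^2$, the operator $H_{\sigma^2-t}$ preserves nonnegativity. By Lemma 4, Step 1 of Algorithm 2 selects no such $t$ if $C_1$ is large enough.

For $t=\sigma^2+b$ with $0<b\le1/(6D^2)$, equation (4) gives
$$\hat{\mathbf E}_t[g^2]\le-\frac{b}{2D^2}+O(n^{-1/2}).$$
Since $\|g\|\lesssim1$, the test is triggered at some grid point with $b\lesssim n^{-1/2}$. Hence $|\hat\sigma^2-\sigma^2|\lesssim n^{-1/2}$, and Lemma 4 gives
$$|\tilde{\mathbf E}f-\mathbf Ef(s)|\lesssim n^{-1/2}\|f\|\qquad\text{for all }f\in\mathcal P_4.\tag{13}$$
This bound is uniform in $f$, so it also applies to polynomials chosen from the data.

### B.2 The feature is isolated

For $C_2$ large enough, (13) implies
$$\Gamma+\eta I\preceq S\preceq\Gamma+3\eta I,\qquad \frac{\mathbf Eq(s)^2}\eta+\frac{\|q\|^2}2\le\|q\|_\eta^2\le\frac{\mathbf Eq(s)^2}\eta+\frac{3\|q\|^2}2.\tag{14}$$
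In particular, $\|\cdot\|_\eta$ is a Euclidean norm and $\|\mathcal Q(q)\|\lesssim\|q\|_\eta$. Put
$$\rho=\|S^{1/2}w\|,\qquad v=S^{1/2}w/\rho,\qquad u=\rho S^{-1/2}\phi,\qquad a_*=g/\rho^2.$$
Then $\rho^2=\pi(1-\pi)+O(\eta)$ and $\langle u,v\rangle=1$. Lemma 2 gives $S\succeq\phi\phi^\top/D$, so $\phi^\top S^{-1}\phi\le D$ and $\|u\|\lesssim1$. We have $\mathcal Q(a_*)=vv^\top$, and $\|a_*\|_\eta\lesssim1$ because $g(s)=0$.

For any $q$, with $r$ as in Lemma 2,
$$\mathrm{dist}(\mathcal Q(q)u,\mathbb Rv)^2\le\rho^2\,r^\top Sr\le\rho^2\Big(\frac D4\mathbf Eq(s)^2+3\eta\|r\|^2\Big)\lesssim\eta\|q\|_\eta^2.$$
So $v$ is $(B,Bn^{-1/4})$-isolated if $C_3$ is large enough. By Theorem 5, except with probability $\delta/2$, some candidate satisfies $\hat v=\pm v+O(n^{-1/4})$.

### B.3 Reconstruction analysis

Fix this candidate and put $\mu=\mathbf Es$. Since $\|S^{-1/2}\|\le n^{1/4}$, we have $S^{-1/2}\hat v=\pm w/\rho+O(1)$, so $\|f\|\lesssim1$. Moreover,
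$$f(s)=\pm\frac{z-\pi}\rho+\langle S^{-1/2}(\hat v\mp v),s-\mu\rangle+\langle S^{-1/2}\hat v,\mu-\hat\mu\rangle.$$
Since $\Gamma\preceq S$, the middle term has $L^2$ norm at most $\|\hat v\mp v\|$. The last term is $O(n^{-1/2})$. Hence $f(s)$ is within $O(n^{-1/4})$ in $L^2$ of
$$f_*=\pm\frac{z-\pi}{\sqrt{\pi(1-\pi)}}.$$
Both variables are almost surely $O(1)$. By (13), $\hat\gamma=\gamma+O(n^{-1/4})$, where $\gamma=\mathbf Ef_*^3$.

A two-valued variable with mean zero and variance one satisfies $f_*^2=\gamma f_*+1$. Its values are therefore $(\gamma\pm\sqrt{\gamma^2+4})/2$. After possibly replacing $z$ by $1-z$, the formula for $\hat z$ gives
$$\|\hat z\|\lesssim1,\qquad\mathbf E[(\hat z(s)-z)^2]\lesssim n^{-1/2}.\tag{15}$$

Put $e=\hat z(s)-z$, so that $|e|\lesssim1$ almost surely. For $z\in\{0,1\}$,
$$|h(z+e)-z|\le3e^2+2|e|^3\lesssim e^2,\qquad|(z+e)^2-(z+e)|\lesssim|e|.$$
Combining these bounds with (13) and (15), we obtain
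$$\hat\pi=\mathbf Ez+O(n^{-1/2}),\qquad\tilde{\mathbf E}[h(\hat z)s]=\mathbf E[zs]+O(n^{-1/2}),\qquad\tilde{\mathbf E}[(\hat z^2-\hat z)^2]=O(n^{-1/2}).\tag{16}$$
None of these bounds depends on $C_4$, so the candidate passes Step 5 if $C_4$ is large enough. Since $\pi(1-\pi)\ge1/D$, (16) also gives $\hat\phi=\bar\phi+O(n^{-1/2})$. This proves part 1 of Theorem 6.

Part 2 follows from (13) and the first two tests in Step 5. Step 1 consists of polynomially many eigenvalue computations, and Theorem 5 bounds the cost of Step 3. The remaining steps are polynomial-size linear algebra. ∎

### B.4 Proof of Corollary 7

Since $\mathrm{Cov}(\Phi z)\preceq\Phi\Phi^\top/4$, the least singular value of $\Phi$ is at least $2$. Taking $w$ to be the $k$th row of $\Phi^\dagger$ shows that every $z_k$ is regular. Run Algorithm 2 with failure probability $\delta/d$. With probability at least $1-\delta$, (13) holds and all $K$ features are represented in the output.

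We next show that there are no spurious outputs. On the signal, any returned function has the form $\hat z=a_0+\sum_ka_kz_k$ with coefficients $O(1)$. Then
$$\hat z^2-\hat z=(a_0^2-a_0)+\sum_ka_k(a_k+2a_0-1)z_k+2\sum_{k<l}a_ka_lz_kz_l .$$
By part 2 of Theorem 6, this has $L^2$ norm $O(n^{-1/4})$. Products of distinct standardized bits are orthonormal. In degree two, converting from that basis to monomials costs a factor polynomial in $K/\lambda$. So every displayed coefficient is $O(n^{-1/4})$.

Since $\mathrm{dist}(t,\{0,1\})\le2|t^2-t|$, we may replace $\hat z$ by $1-\hat z$ if necessary and assume $a_0=O(n^{-1/4})$. Each $a_k$ is then within $O(n^{-1/4})$ of $0$ or $1$, and at most one is near $1$. Thus (15) holds with target $0$, $1$, $z_k$ or $1-z_k$ for some $k$.

The derivation of (16) used only (13), (15) and the fact that the target is binary. The test on $\hat\pi$ therefore excludes the constant targets. Every returned vector consequently equals $\pm\phi_k+O(n^{-1/2})$ for some $k$.

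For $k\ne l$ we have $\|\phi_k\pm\phi_l\|\ge2\sqrt2$. Choose a maximal set of outputs whose pairwise distances, up to sign, are at least $1$. It contains exactly one vector for each feature. Let $\hat\Phi$ have these vectors as columns.

The $k$th coordinate of $\hat\Phi^\dagger\hat\mu$ is $\pm\pi_k+O(n^{-1/2})$, with the same sign as the corresponding column. Negate the columns whose coordinate is negative. Every column now has error $O(n^{-1/2})$, which is at most $\varepsilon$ when $n\ge D^C/\varepsilon^2$. ∎
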